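# ORACLE EQUIVALENCE IN GENERALIZED ADDITIVE MODELS: AN EXACT DESIGN CRITERION FOR CONVEX CLASSES WITH FINITE ENTROPY INTEGRAL

Claude

*Autonomous unpublished manuscript*

We characterize the designs on which one component of a generalized additive model can be estimated at a point as if the others were known. The link is known, smooth, and increasing, and the errors are independent with bounded fourth moments. The components lie in a known bounded, convex, symmetric class with finite sup-norm entropy integral. The covariate of interest must support a local linear fit that is not oversmoothed; the other covariates are arbitrary. For regular response families, uniform equivalence to the oracle of Linton (2000) is attainable if and only if a modulus of the design is negligible. Over general convex classes, the entropy condition is sharp up to logarithmic factors.

## 1. INTRODUCTION

Generalized additive models let several covariates act nonparametrically on a binary, count, or continuous outcome. They specify

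$$E(Y\mid X)=F\{m_1(X_1)+m_2(X_2)\},\tag{1}$$

where $F$ is a known inverse link, $X_1$ is scalar, and $m_2$ collects the intercept and the components of the remaining covariates $X_2$. Linton (2000) took as his benchmark a local linear quasi-likelihood estimator of $m_1(x_1)$ that uses the true $m_2$. His main result, Theorem 2, says that a feasible two-step estimator differs from this oracle by $o_p(n^{-2/5})$. It assumes a random sample, a joint covariate density bounded away from zero, and a pilot estimator with a uniform linear expansion free of bias.

Horowitz and Mammen (2004) obtained the oracle property with two derivatives in any fixed dimension. Yu, Park, and Mammen (2008) obtained it by smooth backfitting, and Liu, Yang, and Härdle (2013) by a spline pilot under weak dependence. All three assume differentiable components and a joint density bounded away from zero. For the identity link, Wahl (2014) allows much rougher components and replaces the density bounds by angle and Hilbert–Schmidt conditions. These conditions are sufficient only. They do not cover nearly collinear covariates, such as those of Jiang, Fan, and Fan (2010), or general deterministic designs.

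In this paper we give a condition that is both necessary and sufficient. We assume a smooth increasing link and independent errors with bounded fourth moments. The components belong to a known bounded, convex, symmetric class with finite sup-norm entropy integral. For example, $m_1$ may have two bounded derivatives while the other components are Hölder of any order above $1/2$. Let $N$ be the number of observations in the smoothing window. Of the design we ask only that the local linear fit in $X_1$ be nondegenerate, with $N\to\infty$ and bias $O(N^{-1/2})$.

Under these conditions we construct an estimator within $O_p(\Delta_n)+o_p(N^{-1/2})$ of the oracle, where $\Delta_n$ is the modulus (4) below. For regular response families, no estimator is uniformly within $o_p(N^{-1/2})$ of the oracle unless $N^{1/2}\Delta_n\to0$. Thus our estimator succeeds on every design on which any estimator does. For the logit link this conclusion fails for some convex classes whose entropy at scale $t$ is $O(t^{-2}\log(1/t))$. For Hilbert balls of smoothness above one, Linton's own estimator suffices if it is started from a lightly penalized fit.

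Moduli of this kind come from the theory of linear functionals in Gaussian models (Donoho, 1994; Armstrong and Kolesár, 2018). Juditsky and Nemirovski (2009) treat other distributions whose parameters are affine in the signal, which fails in (1). Fixed-design bounds for nonlinear links, such as those of Jun, Jain, Mason, and Nassif (2021), require every leverage to be small. We make no such assumption, so some fitted values may be inconsistent. The step that handles the nonlinearity is a pilot whose errors have fourth powers with a *sum* that is bounded in probability, whatever the design.

Section 2 presents the oracle, the estimator, and the lower bounds. Section 3 treats Hilbert balls and random designs. Assumptions and proofs are in the Appendix. We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $e_1=(1,0)^T$, and $c,C$ for positive constants that do not depend on $n$.

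## 2. ESTIMATION UNDER A GENERAL DESIGN

### 2.1. Infeasible Procedures

The points $X_i=(X_{1i},X_{2i})$ are nonrandom and may change with $n$. Here $X_{1i}\in[0,1]$, while $X_{2i}$ lies in an arbitrary set. For a pair of functions $u=(u_1,u_2)$ write $u(X_i)=u_1(X_{1i})+u_2(X_{2i})$. The true pair $\eta=(m_1,m_2)$ belongs to a class $\mathcal U$, which incorporates any normalization such as $\int u_1=0$. Put $\varepsilon_i=Y_i-F(\eta(X_i))$.

Fix a point $x_1$, a bandwidth $h$, and a kernel $K$, and let

$$W=\{i:|X_{1i}-x_1|\le h\},\quad N=|W|,\quad K_i=K\Big(\frac{X_{1i}-x_1}{h}\Big),\quad z_i=\Big(1,\frac{X_{1i}-x_1}{h}\Big)^T.$$

For a positive function $\Lambda$, let $q(y,v)=\int_0^v\Lambda(t)\{y-F(t)\}\,dt$. The choice $\Lambda=F'/V(F)$ gives the likelihood criterion of a linear exponential family with variance function $V$. For a pair $g$, let $\hat m_1^g$ be the first coordinate of a maximizer over $\mathbb R^2$ of

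$$Q_n(\theta;g)=\frac1N\sum_{i\in W}K_i\,q\{Y_i,\,g_2(X_{2i})+\theta^Tz_i\}.\tag{2}$$

The oracle estimator of $m_1(x_1)$ is $\hat m_1=\hat m_1^\eta$.¹ For $f\in\mathcal U$, put $\omega_i(f)=(\Lambda F')(f(X_i))$ and

$$\Gamma(f)=\frac1N\sum_iK_i\omega_i(f)z_iz_i^T,\qquad \lambda_i(f)=\frac1N e_1^T\Gamma(f)^{-1}z_iK_i\omega_i(f).$$

The following is a fixed-design form of Theorem 1 of Linton (2000).

**THEOREM 1.** *Under Assumption A in the Appendix,*

$$\hat m_1=\sum_i\lambda_i(\eta)\Big\{m_1(X_{1i})+\frac{\varepsilon_i}{F'(\eta(X_i))}\Big\}+O_p(N^{-1}).\tag{3}$$

*The sum has mean $m_1(x_1)+O(h^2)$. If the error variances are bounded away from zero, its variance is of exact order $N^{-1}$ and it is asymptotically normal after standardization.*

We call an estimator $T$ *oracle equivalent on* $\mathcal V\subset\mathcal U$ if

$$\sup_{f\in\mathcal V}P_f\big(N^{1/2}|T-\hat m_1^f|>x\big)\to0\quad\text{for every }x>0,$$

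where $P_f$ is the law of the data when $f$ is the true pair.

### 2.2. Feasible Procedures

Define

$$L_f(u)=\sum_i\lambda_i(f)u_2(X_{2i}),\qquad \Delta_n(f)=\sup\Big\{L_f(u):u\in\mathcal U,\ \sum_{i=1}^nu(X_i)^2\le1\Big\}.\tag{4}$$

To first order, $\Delta_n(f)$ is the largest change in the oracle caused by a perturbation that the sample cannot reliably detect. Our estimator has three steps.

*Step 1: the pilot.* Let $H$ be the entropy bound in Assumption A2. For $j\ge0$, put $t_j=2^{-j}$ and $H_j=1+j+H(t_j/2)$. Let $\mathcal G_j$ be a $t_j$-net of $2\mathcal U$ with at most $\exp H(t_j/2)$ elements. Let $Y_{ij}$ be $Y_i$ clipped at $\pm8\kappa C_0/t_j$, where $\kappa$ is the constant in Assumption A and $C_0$ is the bound on $EY_i^2$ that it implies. With $S_{jg}=\{i:|g(X_i)|\ge2t_j\}$, set

$$D(f)=\sup_{j\ge0,\ g\in\mathcal G_j}\frac{t_j}{H_j}\bigg[\Big|\sum_{i\in S_{jg}}\operatorname{sgn}(g(X_i))\{Y_{ij}-F(f(X_i))\}\Big|-\frac{t_j|S_{jg}|}{4\kappa}\bigg]_+ .$$

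Choose $\tilde\eta=(\tilde m_1,\tilde m_2)\in\mathcal U$ with $D(\tilde\eta)\le\inf_{\mathcal U}D+1$. This is a minimum distance estimator in the spirit of Yatracos (1985), applied at all scales at once.

*Step 2: smoothing and correction.* For $f\in\mathcal U$, let $a(f)\in\mathbb R^n$ minimize

$$|a|+\sup_{u\in\mathcal U}\Big|L_f(u)-\sum_ia_iu(X_i)\Big|.\tag{5}$$

With the working residuals $Z_i=\{Y_i-F(\tilde\eta(X_i))\}/F'(\tilde\eta(X_i))$, put

$$T_f=\sum_i\lambda_i(f)\{\tilde m_1(X_{1i})+Z_i\}-\sum_ia_i(f)Z_i .$$

The first sum is a linearized two-step estimator. The second applies balancing weights to the residuals, as Hirshberg and Wager (2021) do for linear functionals of a regression function.

*Step 3: the choice of $f$.* Taking $f=\tilde\eta$ would make the weights depend on the errors, so we round the pilot. Let $\tau_n\to0$ so slowly that $e^{H(\tau_n)}/\tau_n=o(N^{1/4})$. Fix an ordered $\tau_n$-net of $\mathcal U$ with at most $e^{H(\tau_n)}$ elements. Write $\|u\|_W^2=N^{-1}\sum_{i\in W}u(X_i)^2$. For $\varrho\in[\tau_n,2\tau_n]$, let $R_\varrho(g)$ be the first net element $f$ with $\|f-g\|_W\le\varrho$.

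Our estimator $\check m_1$ is a median of $T_{R_\varrho(\tilde\eta)}$ as $\varrho$ ranges uniformly over $[\tau_n,2\tau_n]$. This step combines Le Cam's discretization device with the random radius used in metric partitioning (Calinescu, Karloff, and Rabani, 2005).

**THEOREM 2.** *Under Assumption A,*

$$\check m_1-\hat m_1=O_p\{\Delta_n(\eta)\}+o_p(N^{-1/2}).$$

**Remark 1.** Nothing is assumed about the $X_{2i}$ or their relation to the $X_{1i}$. Even identification is not assumed; its failure appears as a large $\Delta_n$. The pilot need not have a linear expansion or be uniformly consistent.

### 2.3. Lower Bounds

Assumption B says that the responses come from a regular one-parameter family, such as the normal, Bernoulli, or Poisson. Let

$$\mathcal V_n(\eta)=\Big\{f\in\mathcal U:\sum_i(f-\eta)(X_i)^2\le1\Big\}.$$

**THEOREM 3.** *Suppose that Assumptions A and B hold, that $\eta\in\alpha\mathcal U$ for a fixed $\alpha\in(0,1)$, and that $N\Delta_n(\eta)\to\infty$. There are $c>0$ and $\eta'\in\mathcal V_n(\eta)$ such that every estimator $T$ satisfies*

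$$\liminf_{n\to\infty}\ \max_{f\in\{\eta,\eta'\}}P_f\big\{|T-\hat m_1^f|>c\Delta_n(\eta)\big\}\ge\tfrac13 .$$

**COROLLARY 1.** *Under Assumptions A and B, the following are equivalent:*

1. $N^{1/2}\sup_{f\in\mathcal U}\Delta_n(f)\to0$;
2. $\check m_1$ *is oracle equivalent on* $\mathcal U$;
3. *some estimator is oracle equivalent on* $\mathcal U$.

*If $\eta\in\alpha\mathcal U$ for a fixed $\alpha\in(0,1)$, the same holds with $\mathcal V_n(\eta)$ in statements 2 and 3 and with $N^{1/2}\Delta_n(\eta)\to0$ as statement 1.*

**Remark 2.** The oracle is within $O_p(N^{-1/2})$ of $m_1(x_1)$. So if $N^{1/2}\Delta_n(\eta)\to\infty$ in Theorem 3, then $\Delta_n(\eta)$ is the optimal rate for $m_1(x_1)$ itself on $\mathcal V_n(\eta)$, and $\check m_1$ attains it.

Theorem 2 allows entropy of order $t^{-2}\{\log(1/t)\}^{-\beta}$ for any $\beta>2$. Over general convex classes, only the power of the logarithm could be improved.

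**THEOREM 4.** *Consider binary responses with the logit link. There are designs and classes $\mathcal U$ that satisfy Assumption A, except that $H(t)=Ct^{-2}\log(e/t)$ for $t\le1$, such that $N^{1/2}\sup_{\mathcal U}\Delta_n\to0$ but no estimator is oracle equivalent on $\mathcal U$.*

## 3. SPECIAL CASES

### 3.1. Hilbert Balls

The estimator $\check m_1$ searches over nets and is not meant for computation. When $\mathcal U$ is the unit ball of a Hilbert space $\mathcal H$ of sufficient smoothness, a much simpler procedure works. Let $\bar\eta=(\bar m_1,\bar m_2)$ minimize over $\mathcal H$ the convex criterion

$$\sum_{i=1}^n\int_0^{u(X_i)}\{F(t)-Y_i\}\,dt+\tfrac12\|u\|_{\mathcal H}^2 .\tag{6}$$

For a canonical link this is penalized likelihood. In linear regression, a penalty of this small order is known to suit linear functionals (Li, 1982; Tuo and Zou, 2024).

Let $\hat m_1^*=\hat m_1^{\bar\eta}$. Let $\hat m_1^{**}$ be the first coordinate after one Newton step for $Q_n(\cdot\,;\bar\eta)$ from $(\bar m_1(x_1),h\bar m_1'(x_1))^T$. These are the two estimators of Linton (2000), with $\bar\eta$ as the pilot.

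**THEOREM 5.** *Suppose that Assumption A holds and that $\mathcal U$ is a Hilbert ball of smoothness $s>1$ in the sense of Assumption C. Then $\hat m_1^*-\hat m_1$ and $\hat m_1^{**}-\hat m_1$ are both*

$$O_p\{\Delta_n(\eta)+N^{-1+1/(2s)}\}.$$

**Remark 3.** An admissible choice imposes $\int u_1=0$ and takes $\|u\|_{\mathcal H}^2$ proportional to

$$\int u_1'^2+\int u_1''^2+\frac1h\int_{|t-x_1|\le h}u_1''^2+\|u_2\|^2,$$

where $\|u_2\|$ is an additive Sobolev norm of order $s\in(1,2]$. Taking $u=(0,n^{-1/2})$ shows that $\Delta_n\ge n^{-1/2}$ for large $n$. If $s=2$ and $N\asymp n^{4/5}$, the second term in Theorem 5 is of order $n^{-3/5}$. In the setting of Theorem 3, the distance from the oracle is then of the smallest possible order, even when that order is below $N^{-1/2}$.

### 3.2. Random Designs and Examples

Let the $X_i$ be independent with a common law that may depend on $n$. Let $\mathcal U$ be nonrandom, and let Assumptions A1–A3 hold given the design. Suppose that $X_1$ has a density between $1/\kappa$ and $\kappa$, that $x_1\in(0,1)$ is fixed, that $h\asymp n^{-1/5}$, and that $K$ is a continuous density on $[-1,1]$. With probability tending to one, $N\asymp nh$ and A4 holds after enlarging $\kappa$. The preceding theorems then apply conditionally.

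Let $E_W$ denote expectation given $|X_1-x_1|\le h$. Regarding $K,\omega(\eta),z$ as functions of $X$, put $\Gamma_0=E_W(K\omega zz^T)$ and $w(X)=e_1^T\Gamma_0^{-1}zK\omega$.

**THEOREM 6.** *In this setting, suppose that*

$$|E_W\{w(X)u_2(X_2)\}|\le A_n\{Eu(X)^2\}^{1/2}\quad\text{for all }u\in\mathcal U.$$

*Then $\Delta_n(\eta)=O_p(A_nn^{-1/2})+o_p(n^{-2/5})$.*

In both examples, $u_1$ ranges over a ball of $C^2[0,1]$ subject to $\int u_1=0$.² The function $u_2$ ranges over sums of $d-1$ univariate functions from a Hölder ball of order $s\in(1/2,1]$, with $d$ fixed. Thus we may take $H(t)=Ct^{-1/s}$.

**Example 1 (bounded densities).** Let $X$ have a density bounded away from zero and infinity on $[0,1]^d$. Since $\int u^2=\int u_1^2+\int u_2^2$,

$$|E_W(wu_2)|\le C\int|u_2|\le C\{Eu(X)^2\}^{1/2}.$$

Hence $n^{2/5}(\check m_1-\hat m_1)\to_p0$. This is the conclusion of Linton's Theorem 2, without continuity of the density or differentiability of the other components.

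**Example 2 (near collinearity).** Let $X_1$ be uniform and $X_2=X_1+\sigma_n\zeta$, with $\sigma_n\to0$ and $\zeta$ independent of $X_1$. Let $\zeta$ have a fixed $C^1$ density on $\mathbb R$, supported in $[-1,1]$, with finite Fisher information. The Hölder ball is taken on $[-1,2]$. No uniform angle condition holds here.

Put $\bar u(t)=E\{u_2(X_2)\mid X_1=t\}$. Differentiation under the integral and the Cauchy–Schwarz inequality give

$$|\bar u'(t)|\le C\sigma_n^{-1}\operatorname{var}\{u(X)\mid X_1=t\}^{1/2}.$$

Since $\int_0^1\bar u=Eu(X)$, it follows that $\sup|\bar u|\le C\sigma_n^{-1}(Eu^2)^{1/2}$. Moreover,

$$E_W(wu_2)=E_W\{w\bar u(X_1)\}+E_W\operatorname{cov}\{w(X),u(X)\mid X_1\},$$

and $w$ varies by at most $C\sigma_n^s$ given $X_1$. Theorem 6 therefore applies with $A_n=C(\sigma_n^{-1}+\sigma_n^sh^{-1/2})$.

Conversely, take $u_2(t)=-u_1(t)=\tau(t-\tfrac12)$ with $\tau=c\min\{1,(n\sigma_n^2)^{-1/2}\}$. This pair and its negative are admissible in (4), and $L_\eta(u)=\tau\{x_1-\tfrac12+O(\sigma_n)\}$. For $x_1\ne\tfrac12$, we conclude that $N^{1/2}\Delta_n(\eta)\to_p0$ if and only if $n^{1/10}\sigma_n\to\infty$.

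## 4. CONCLUDING REMARKS

Under Assumptions A and B, the linear modulus (4) decides whether the oracle can be matched, although the model is nonlinear and individual observations may have high leverage.

The results concern one point $x_1$ and one index, and they require the class $\mathcal U$ to be known. Independence of the errors given the whole design excludes lagged responses as covariates. Theorem 4 concerns general convex classes and designs. It does not say that Hölder order $1/2$ is needed on regular designs, where Wahl (2014) goes lower for the identity link.

## NOTES

1. The global bounds in Assumption A3 can be arranged by changing $F$ and $\Lambda$ outside a compact interval. Linton maximizes over a compact set of levels and slopes with the truth in its interior. If the interval covers all indices so obtained and $Nh^2\to\infty$, the proof of Lemma 1 shows that the two oracles agree with probability tending to one.

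2. For the normalization $Em_1(X_1)=0$, center the first components at their sample means. Relative to population centering, this moves a constant that is uniformly $O_p(n^{-1/2})$ between $u_1$ and $u_2$. The oracle and $L_\eta(u)$ change only by that amount.

## REFERENCES

Armstrong, T.B. & M. Kolesár (2018) Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Boucheron, S., G. Lugosi, & P. Massart (2013) *Concentration Inequalities.* Oxford University Press.

Calinescu, G., H. Karloff, & Y. Rabani (2005) Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing* 34, 358–372.

Donoho, D.L. (1994) Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Hirshberg, D.A. & S. Wager (2021) Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Horowitz, J.L. & E. Mammen (2004) Nonparametric estimation of an additive model with a link function. *Annals of Statistics* 32, 2412–2443.

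Jiang, J., Y. Fan, & J. Fan (2010) Estimation in additive models with highly or nonhighly correlated covariates. *Annals of Statistics* 38, 1403–1432.

Juditsky, A.B. & A.S. Nemirovski (2009) Nonparametric estimation by convex programming. *Annals of Statistics* 37, 2278–2300.

Jun, K.-S., L. Jain, B. Mason, & H. Nassif (2021) Improved confidence bounds for the linear logistic model and applications to bandits. *Proceedings of ICML.*

Lei, L., P.J. Bickel, & N. El Karoui (2018) Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probability Theory and Related Fields* 172, 983–1079.

Li, K.-C. (1982) Minimaxity of the method of regularization on stochastic processes. *Annals of Statistics* 10, 937–942.

Linton, O.B. (2000) Efficient estimation of generalized additive nonparametric regression models. *Econometric Theory* 16, 502–523.

Liu, R., L. Yang, & W.K. Härdle (2013) Oracally efficient two-step estimation of generalized additive model. *Journal of the American Statistical Association* 108, 619–631.

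Tuo, R. & L. Zou (2024) Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Vakili, S., K. Khezeli, & V. Picheny (2021) On information gain and regret bounds in Gaussian process bandits. *Proceedings of AISTATS.*

Wahl, M. (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Wyner, A.D. (1975) The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 163–179.

Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.

Yu, K., B.U. Park, & E. Mammen (2008) Smooth backfitting in generalized additive models. *Annals of Statistics* 36, 228–260.

## APPENDIX

The constants $\kappa\ge1$ and $s$ and the functions $H,F,\Lambda,K$ are fixed. Everything else may depend on $n$, so the stochastic bounds hold uniformly over the designs, pairs, and error laws allowed.

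**Assumption A.**

1. The $Y_i$ are independent, $EY_i=F(\eta(X_i))$ with $\eta\in\mathcal U$, and $E\varepsilon_i^4\le\kappa$.
2. The class $\mathcal U$ is convex and $\mathcal U=-\mathcal U$. For $u\in\mathcal U$, the quantities $\|u\|_\infty=\sup|u_1|+\sup|u_2|$ and $|u_1'(x_1)|$ are at most $\kappa$, and
$$|u_1(t)-u_1(x_1)-u_1'(x_1)(t-x_1)|\le\kappa h^2\quad\text{for }|t-x_1|\le h.$$
For each $t>0$, $\mathcal U$ contains a $t$-net in $\|\cdot\|_\infty$ with at most $e^{H(t)}$ elements, where $H$ is nonincreasing and $\int_0^1H^{1/2}<\infty$.
3. The functions $F$ and $\Lambda$ are twice continuously differentiable on $\mathbb R$. Both $F'$ and $\Lambda$ take values in $[1/\kappa,\kappa]$, and $|F''|,|\Lambda'|,|\Lambda''|\le\kappa$.
4. The kernel vanishes outside $[-1,1]$, and $0\le K\le\kappa$. Furthermore, $N\to\infty$, $Nh^4\le\kappa$, and the eigenvalues of $N^{-1}\sum_iK_iz_iz_i^T$ are at least $1/\kappa$.

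**Assumption B.** Under $P_f$, the response $Y_i$ has law $\Pi_{f(X_i)}$. For $t,t'$ among the values taken by members of $\mathcal U$, the law $\Pi_t$ has mean $F(t)$ and fourth central moment at most $\kappa$, and $\mathrm{KL}(\Pi_t,\Pi_{t'})\le\kappa(t-t')^2$.

**Assumption C.** The class $\mathcal U$ is the closed unit ball of a Hilbert space $\mathcal H$ of pairs. For some $s>1$ and every integer $k\ge1$, there is a closed subspace of codimension at most $k$ on which $\sup_xu(x)^2\le\kappa k^{1-2s}\|u\|_{\mathcal H}^2$.

Write $\eta_i=\eta(X_i)$, $F_i'=F'(\eta_i)$, and similarly $\Lambda_i,\Lambda_i'$. An omitted argument of $\lambda_i,\omega_i,\Gamma$ is $\eta$. Put

$$b_i(u)=u_1(X_{1i})-u_1(x_1)-u_1'(x_1)(X_{1i}-x_1),\qquad \ell_i(u)=u(X_i)-b_i(u).$$

Then $\sum_{i\in W}b_i(u)^2\le C$ on $\mathcal U$. Because $\Gamma(f)^{-1}$ is bounded and $\Lambda F'$ is Lipschitz,

$$|\lambda_i(f)|\le\frac CN,\qquad \sum_i\lambda_i(f)z_i=e_1,\qquad |\lambda(f)-\lambda(g)|\le CN^{-1/2}\|f-g\|_W.\tag{A.1}$$

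The middle identity gives

$$L_f(u)=\sum_i\lambda_i(f)\ell_i(u)-u_1(x_1).\tag{A.2}$$

Every $u$ admitted in (4) has $\sum_{i\in W}\ell_i(u)^2\le C$. Therefore

$$|\Delta_n(f)-\Delta_n(g)|\le CN^{-1/2}\|f-g\|_W.\tag{A.3}$$

The proofs use five lemmas, which are given at the end. The standard probability inequalities invoked can be found in Boucheron, Lugosi, and Massart (2013).

**Proof of Theorem 1.** Let $g\in\mathcal V_n(\eta)$ be nonrandom. Then $\rho_i=\ell_i(g)-\eta_i$ satisfies $\sum_{i\in W}\rho_i^2\le C$. By the Markov and Chebyshev inequalities, Lemma 1 applies with $\gamma_n=1/N$. Taking $g=\eta$ gives (3), and subtraction gives

$$\hat m_1^g-\hat m_1^\eta=-L_\eta(g-\eta)+O_p(N^{-1}).\tag{A.4}$$

By (A.1), $N^{-1}\le|\lambda|^2\le CN^{-1}$ and $\sum_i\lambda_im_1(X_{1i})=m_1(x_1)+\sum_i\lambda_ib_i(\eta)$. Lyapunov's theorem completes the proof. This argument and (A.3) do not use the entropy bound. ■

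**Proof of Theorem 2.** We first evaluate the minimum of (5). Let $\mathcal K$ be the closure of $\{(L_f(u),u(X_1),\dots,u(X_n)):u\in\mathcal U\}$, a compact, convex, symmetric set. Then (5) equals

$$\max\{l-a^T(v-v'):(l,v)\in\mathcal K,\ |v'|\le1\}.$$

By the minimax theorem, its minimum over $a$ is $\max\{l:(l,v)\in\mathcal K,\ |v|\le1\}$. This is $\Delta_n(f)$, since points approximating $(l,v)$ can be shrunk slightly to meet the constraint.

Fix a nonrandom $f\in\mathcal U$ with $\|f-\eta\|_W\le2\tau_n$. Write $a=a(f)$, $r=\tilde\eta-\eta\in2\mathcal U$, and $\tilde F_i'=F'(\tilde\eta(X_i))$. Taylor's theorem gives $Z_i=\varepsilon_i/\tilde F_i'-r(X_i)+O\{r(X_i)^2\}$. With (3) and (A.1),

$$T_f-\hat m_1=I_1+I_2-I_3-I_4+I_5+O_p(N^{-1}),$$

where

$$I_1=\sum_i\{\lambda_i(f)-\lambda_i\}\{b_i(\eta)+\varepsilon_i/F_i'\},\qquad I_2=\sum_i\lambda_i(f)\varepsilon_i(1/\tilde F_i'-1/F_i'),$$

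$$I_3=\sum_ia_i\varepsilon_i/\tilde F_i',\qquad I_4=L_f(r)-\sum_ia_ir(X_i),\qquad |I_5|\le C\sum_i\{|\lambda_i(f)|+|a_i|\}r(X_i)^2 .$$

By (A.1), $EI_1^2\le C\tau_n^2/N$.

By Lemma 3, $\|r\|_W\le N^{-1/4}$ with probability tending to one. Apply Lemma 2 with weights $\lambda(f)$ to the vectors with coordinates $1/F'(g(X_i))-1/F_i'$, where $g\in\mathcal U$ and $\|g-\eta\|_W\le N^{-1/4}$. We may take $\delta=CN^{-1/4}$, so $I_2=o_p(N^{-1/2})$.

Lemma 2 with weights $a$ and coordinates $1/F'(g(X_i))$, $g\in\mathcal U$, gives $E|I_3|\le C|a|\le C\Delta_n(f)$. The value of (5) gives $|I_4|\le2\Delta_n(f)$. Finally, the Cauchy–Schwarz inequality and Lemma 3 give

$$|I_5|\le C\|r\|_W^2+C|a|\Big\{\sum_ir(X_i)^4\Big\}^{1/2}=o_p(N^{-1/2})+O_p\{\Delta_n(f)\}.$$

By (A.3), $\Delta_n(f)\le\Delta_n(\eta)+C\tau_nN^{-1/2}$. Hence $T_f$ obeys the asserted bound, with probability estimates that do not depend on $f$.

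Now let $\varrho$ be uniform on $[\tau_n,2\tau_n]$ and independent of the data. We can have $R_\varrho(\tilde\eta)\ne R_\varrho(\eta)$ only if $\varrho$ is within $\|r\|_W$ of $\|f-\eta\|_W$ for some net element $f$. Given the data, this has probability at most $2e^{H(\tau_n)}\|r\|_W/\tau_n=o_p(1)$. The element $R_\varrho(\eta)$ is independent of the data. If the median is farther than $x$ from $\hat m_1$, then so is $T_{R_\varrho(\tilde\eta)}$ with conditional probability at least $1/2$. Thus, uniformly in $x$,

$$P(|\check m_1-\hat m_1|>x)\le2\sup_{f\in\mathcal U:\,\|f-\eta\|_W\le2\tau_n}P(|T_f-\hat m_1|>x)+o(1).\qquad■$$

**Proof of Theorem 3.** Choose $u$ admitted in (4) with $L_\eta(u)\ge\Delta_n(\eta)/2$. Put $\eta'=\eta+\tau u$ with $\tau=\min\{1-\alpha,1/(3\kappa)\}$. By convexity, $\eta'\in\mathcal V_n(\eta)$. By Assumption B and Pinsker's inequality, $P_\eta$ and $P_{\eta'}$ are within $1/3$ in total variation.

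By (A.4), $|\hat m_1^{\eta'}-\hat m_1^\eta|>2\tau\Delta_n(\eta)/5$ with $P_\eta$-probability tending to one. On this event, $T$ is farther than $\tau\Delta_n(\eta)/5$ from one of the two oracles. With $c=\tau/5$, the two probabilities in the theorem therefore sum to at least $2/3-o(1)$. ■

**Proof of Corollary 1.** Statement 1 implies statement 2 by Theorem 2, and statement 2 implies statement 3. Suppose that statement 1 fails, so that $N^{1/2}\Delta_n(f_n)\ge c$ along a subsequence. By (A.3), $N^{1/2}\Delta_n(\alpha f_n)\ge c/2$ for a fixed $\alpha$ close to one. Theorem 3 then contradicts statement 3. The local version follows in the same way, since (A.3) gives $\Delta_n(f)=\Delta_n(\eta)+O(N^{-1})$ on $\mathcal V_n(\eta)$. ■

**Proof of Theorem 4.** We use a soft covering argument (Wyner, 1975) and Maurey's sampling argument. Let $F$ be logistic on $[-4,4]$, $\Lambda=1$, and $K$ a continuous density on $[-1,1]$. Take $n=N$, $h=\delta=N^{-1/4}$, and $x_1=1/2$. Space the $X_{1i}$ equally in the window, and let $X_{2i}=i$. Let $\chi$ be a fixed smooth function with $|\chi|\le1$ and $\int\chi=0$ that equals one near $x_1$.

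Define $\theta$ by $F(\theta)=\{F(1+\delta)+F(1-\delta)\}/2$, and put $\eta=(\theta\chi,0)$. Since $F''(1)<0$, we have $\theta\le1-cN^{-1/2}$ for large $N$.

Draw $\xi^1,\dots,\xi^M$ independently and uniformly from $\{-1,1\}^N$. Let $P_k$ be the law of the responses under the pair $(\chi,\delta\xi^k)$. Averaging $P_k$ over $\xi^k$ gives exactly $P_\eta$. The expected chi-square divergence of $M^{-1}\sum_kP_k$ from $P_\eta$ is therefore at most $M^{-1}(1+C_1\delta^2)^N$ for a constant $C_1$. It tends to zero for $M=\lceil\exp(2C_1N^{1/2})\rceil$.

Discard the vectors with $|\sum_i\lambda_i\xi_i^k|>(N\delta)^{-1/2}$. By Chebyshev's inequality, their expected proportion is at most $C\delta$. We can thus fix a realization for which the average of the retained $P_k$ is within $o(1)$ of $P_\eta$ in total variation. Let $\mathcal U$ consist of the pairs $(v\chi,u_2)$ with $|v|\le2$ and $u_2$ in the convex hull of the retained vectors $\pm\delta\xi^k$.

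For $t\ge\delta$, the origin is a $t$-net of this hull. For $t<\delta$, Hoeffding's inequality and a union bound show that each point of the hull is uniformly within $t$ of an average of $\lceil2\delta^2t^{-2}\log(4N)\rceil$ of the vectors $\pm\delta\xi^k$. The entropy of the hull is therefore at most

$$C\delta^2t^{-2}\log N\,\log(2M)\le Ct^{-2}\log N\le Ct^{-2}\log(1/t).$$

The parameter $v$ adds $\log(C/t)$, so $H$ has the stated form.

We have $|L_\eta(u)|\le\delta^{1/2}N^{-1/2}$ on $\mathcal U$. All pairs $(v\chi,0)$ have the same weights $\lambda_i$, and each $f\in\mathcal U$ is within $\delta$ of such a pair. Hence (A.3) gives $N^{1/2}\sup_{\mathcal U}\Delta_n\le\delta^{1/2}+C\delta\to0$.

Suppose that $T$ were oracle equivalent on $\mathcal U$. Theorem 1 would give $P_\eta(T\le\theta)\to1/2$. It would also give $\limsup_n\max_kP_k(T\le\theta)<1/2$ over the retained $k$, because those oracles are centered at $1\ge\theta+cN^{-1/2}$. This contradicts the total variation bound. ■

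**Proof of Theorem 5.** Put $\|u\|_n^2=\|u\|_{\mathcal H}^2+\sum_iu(X_i)^2$. For a continuous linear functional $\psi$, let $\|\psi\|_*=\sup\{\psi(u):\|u\|_n\le1\}$. Identify functionals with their representers in $\mathcal H$, let $k_i$ represent evaluation at $X_i$, and put $v_i=\|k_i\|_*^2\le1$.

Let $r=\bar\eta-\eta$. Since $\|L_\eta\|_*\le\Delta_n(\eta)$, Lemma 5 gives $L_\eta(r)=O_p\{\Delta_n(\eta)\}$. It remains to verify the conditions of Lemma 1 for $g=\bar\eta$ and $\gamma_n=N^{-1+1/(2s)}$. Here $\rho_i=\xi_i-b_i(\eta)$ with $\xi_i=\ell_i(r)$, and the terms $b_i(\eta)$ are handled as in Theorem 1.

Put $p_i=v_i+\|\ell_i\|_*^2\le3v_i+Ch^4$. By Lemma 4, $\sum_{i\in W}p_i\le CN\gamma_n$. Let $\xi_i^{(i)}$ be $\xi_i$ recomputed with $\varepsilon_i$ set to zero, and let $\xi_i^{(ij)}$ have both $\varepsilon_i$ and $\varepsilon_j$ set to zero. Zero errors satisfy A1, so Lemma 5 gives

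$$E(\xi_i^{(i)})^2\le Cp_i,\qquad|\xi_i-\xi_i^{(i)}|\le C|\varepsilon_i|p_i,\qquad|\xi_i^{(i)}-\xi_i^{(ij)}|\le C|\varepsilon_j|(p_ip_j)^{1/2}.$$

It follows that $E(1+|\varepsilon_i|)\xi_i^2\le Cp_i$, which gives the first condition. For $i\ne j$, independence gives

$$\big|E\varepsilon_i\varepsilon_j\xi_i^{(i)}\xi_j^{(j)}\big|=\big|E\varepsilon_i\varepsilon_j(\xi_i^{(i)}-\xi_i^{(ij)})(\xi_j^{(j)}-\xi_j^{(ij)})\big|\le Cp_ip_j .$$

For bounded nonrandom $c_i$, with sums over $W$, we obtain

$$E\Big(\sum c_i\varepsilon_i\xi_i^{(i)}\Big)^2\le C\sum p_i+C\Big(\sum p_i\Big)^2,\qquad E\Big|\sum c_i\varepsilon_i(\xi_i-\xi_i^{(i)})\Big|\le C\sum p_i .$$

Since $N\gamma_n\ge1$, the second condition follows. ■

**Proof of Theorem 6.** Put $L^0(u)=E_W(wu_2)$. By the Riesz theorem, $L^0(u)=E\{g(X)u(X)\}$ for some $g$ with $Eg^2\le A_n^2$. Symmetrize, and apply Lemma 2 given the design, with random signs as errors and $a_i=g(X_i)$. This yields

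$$\sup_{u\in\mathcal U}\Big|L^0(u)-\frac1n\sum_ig(X_i)u(X_i)\Big|=O_p(A_nn^{-1/2}).$$

By the Cauchy–Schwarz inequality, $L^0(u)=O_p(A_nn^{-1/2})$ uniformly over the $u$ admitted in (4).

Let $\varphi_u(X_i)=K_i\omega_iz_i\ell_i(u)$, and let $\hat E_W$ be the average over $W$. By (A.2) and its population version,

$$L_\eta(u)-L^0(u)=e_1^T(\Gamma^{-1}-\Gamma_0^{-1})\hat E_W\varphi_u+e_1^T\Gamma_0^{-1}(\hat E_W-E_W)\varphi_u .$$

For admitted $u$ we have $\hat E_W\ell(u)^2\le C/N$. Since $\Gamma-\Gamma_0\to_p0$, the first term is uniformly $o_p(N^{-1/2})$.

Given $W$, the points in the window are independent with expectation operator $E_W$. Each $\ell(u)$ is $u_2$ plus a bounded linear form in $z$, so Lemma 2 applies to the classes of $\ell(u)^2$ and $\varphi_u$. Symmetrization first gives $\sup_{\mathcal U}|(\hat E_W-E_W)\ell(u)^2|=O_p(N^{-1/2})$. Let $\mathcal U^0=\{u\in\mathcal U:E_W\ell(u)^2\le N^{-1/4}\}$. With probability tending to one, $\mathcal U^0$ contains all admitted $u$, and $\hat E_W\ell(u)^2\le2N^{-1/4}$ on $\mathcal U^0$.

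Symmetrize once more. Use Lemma 2 with $\delta=CN^{-1/8}$ on this event and with $\delta=C$ off it. This gives $\sup_{\mathcal U^0}|(\hat E_W-E_W)\varphi_u|=o_p(N^{-1/2})$. ■

**LEMMA 1.** *Let $g$ be a possibly random pair, $\rho_i=\ell_i(g)-\eta_i$, and $N^{-1}\le\gamma_n\to0$. Suppose that Assumption A holds, apart from the entropy bound, and that*

$$\frac1N\sum_{i\in W}(1+|\varepsilon_i|)\rho_i^2=O_p(\gamma_n),\qquad\frac1N\sum_iK_iz_i\Lambda_i'\varepsilon_i\rho_i=O_p(\gamma_n).$$

*Then*

$$\hat m_1^g=\sum_i\lambda_i\{m_1(X_{1i})+\varepsilon_i/F_i'\}-L_\eta(g-\eta)+O_p(\gamma_n).$$

*The same holds for one Newton step from $\theta_g=(g_1(x_1),hg_1'(x_1))^T$.*

**Proof.** Write $Q(\delta)=Q_n(\theta_g+\delta;g)$, whose $i$th index is $\eta_i+\rho_i+\delta^Tz_i$. By A3,

$$q(Y_i,\eta_i+t)-q(Y_i,\eta_i)=\varepsilon_i\int_0^t\Lambda(\eta_i+v)\,dv-d_i(t),\qquad ct^2\le d_i(t)\le Ct^2 .$$

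By A4, a maximizer $\hat\delta$ exists. The inequality $Q(\hat\delta)\ge Q(0)$ gives $c|\hat\delta|^2\le U(\hat\delta)+o_p(1)$, where

$$U(\delta)=\frac1N\sum_iK_i\varepsilon_i\int_0^{\delta^Tz_i}\Lambda(\eta_i+v)\,dv .$$

The function $U$ vanishes at zero and has an $O_p(1)$ Lipschitz constant, so $\hat\delta=O_p(1)$. It tends to zero in probability pointwise, hence uniformly on bounded sets. Thus $\hat\delta=o_p(1)$.

For all real $t$,

$$\frac{\partial}{\partial t}q(Y_i,\eta_i+t)=\Lambda_i\varepsilon_i+(\Lambda_i'\varepsilon_i-\omega_i)t+O\{(1+|\varepsilon_i|)t^2\}.$$

Put $S=N^{-1}\sum_iK_iz_i(\Lambda_i\varepsilon_i-\omega_i\rho_i)$, which is $O_p(\gamma_n^{1/2})$. Uniformly in $\delta$,

$$\nabla Q(\delta)=S-\Gamma\delta+O_p(1)\big(\gamma_n+N^{-1/2}|\delta|+|\delta|^2\big).$$

The first-order condition yields $\hat\delta=O_p(\gamma_n^{1/2})$, and then $\hat\delta=\Gamma^{-1}S+O_p(\gamma_n)$.

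The second derivative of $q(Y_i,\eta_i+t)$ is $\Lambda_i'\varepsilon_i-\omega_i+O\{(1+|\varepsilon_i|)|t|\}$. Hence $\nabla^2Q(0)=-\Gamma+O_p(\gamma_n^{1/2})$, and the Newton step has the same expansion.

Finally, $e_1^T\Gamma^{-1}S=\sum_i\lambda_i(\varepsilon_i/F_i'-\rho_i)$ and $\rho_i=\ell_i(g-\eta)-b_i(\eta)$. Add $g_1(x_1)$ and apply (A.2). ■

Let $\bar H(t)=1+H(t)+\log_+(1/t)$ and $J(x)=\int_0^x\bar H^{1/2}$.

**LEMMA 2.** *Let the $\varepsilon_i$ be independent and centered, with $E\varepsilon_i^4\le\kappa$. Let $\Phi\subset[-C,C]^n$ have sup-norm entropy at most $C\bar H(t/C)$. Suppose that $a$ is nonrandom and $\sum_ia_i^2\phi_i^2\le\delta^2|a|^2$ on $\Phi$. Then*

$$E\sup_{\phi\in\Phi}\Big|\sum_ia_i\varepsilon_i\phi_i\Big|\le C'|a|\,J(C'\delta^{1/2}),$$

*where $C'$ depends only on $C$ and $\kappa$.*

**Proof.** Take $|a|=1$. Inserting independent random signs costs a factor of two. Put $\hat\sigma=(\sum_ia_i^2\varepsilon_i^4)^{1/4}$. By the Cauchy–Schwarz inequality, the vectors $(a_i\varepsilon_i\phi_i)_i$ have Euclidean norm at most $\hat\sigma(C\delta)^{1/2}$. Their mutual distances are at most $\hat\sigma\max_i|\phi_i-\phi_i'|$.

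For a set of radius $R$ with Euclidean covering numbers $\mathcal N(t)$, Dudley's inequality bounds the expected supremum of the signed sums by a constant times $\int_0^R\{1+\log\mathcal N(t)\}^{1/2}dt$. Given the errors, this is at most $C'\hat\sigma J(C'\delta^{1/2})$. Finally, $E\hat\sigma\le\kappa^{1/4}$. ■

**LEMMA 3.** *Under Assumption A, $r=\tilde\eta-\eta$ satisfies*

$$\sum_{i=1}^nr(X_i)^4=O_p(1),\qquad\|r\|_W^2=o_p(N^{-1/2}).$$

**Proof.** Clipping changes the mean of $Y_i$ by at most $t_j/(8\kappa)$. Fix $j$ and $g\in\mathcal G_j$, and write $S=S_{jg}$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$\Big|\sum_{i\in S}\operatorname{sgn}(g(X_i))(Y_{ij}-EY_{ij})\Big|\le C(|S|x)^{1/2}+\frac{Cx}{t_j}\le\frac{t_j|S|}{8\kappa}+\frac{C'x}{t_j}.$$

Take $x=yH_j$ with $y\ge1$, and sum the exceptional probabilities over $j$ and $g$. This gives $P\{D(\eta)>C'y\}\le4e^{-y}$. Hence $R=1+2D(\eta)$ is $O_p(1)$, and $D(\eta)+D(\tilde\eta)\le R$.

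For each $j$, choose $g\in\mathcal G_j$ within $t_j$ of $r$. On $S=S_{jg}$ we have $\operatorname{sgn}(g(X_i))r(X_i)\ge t_j$. Therefore

$$\frac{t_j|S|}{\kappa}\le\sum_{i\in S}\operatorname{sgn}(g(X_i))\{F(\tilde\eta(X_i))-F(\eta_i)\}\le\frac{t_j|S|}{2\kappa}+\frac{RH_j}{t_j}.$$

The set $S$ contains every $i$ with $|r(X_i)|\ge3t_j$, so there are at most $2\kappa RH_j/t_j^2$ such indices. Each nonzero $|r(X_i)|$ lies between $3t_j$ and $Ct_j$ for some $j\ge0$. It follows that

$$\sum_ir(X_i)^4\le CR\sum_jt_j^2H_j,\qquad N^{1/2}\|r\|_W^2\le CR\sum_j\min\big(N^{1/2}t_j^2,\ N^{-1/2}H_j\big).$$

By A2, $\sum_jt_jH_j^{1/2}<\infty$, so the first series is finite. The $j$th term of the second series is at most $t_jH_j^{1/2}$ and tends to zero as $N\to\infty$. Dominated convergence completes the proof. ■

**LEMMA 4.** *Under Assumption C, $\sum_{i\in S}v_i\le C|S|^{1/(2s)}$ for every index set $S$, and $\sum_{i=1}^nv_i^2\le C$.*

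**Proof.** We use the projection argument familiar from bounds on information gain (Vakili, Khezeli, and Picheny, 2021). Let $G=\sum_{i\in S}k_i\otimes k_i$. Deleting observations can only increase $v_i$, so $\sum_{i\in S}v_i\le\operatorname{tr}\{G(I+G)^{-1}\}$. This operator is bounded above by both $G$ and $I$. Use the first bound on the subspace in Assumption C and the second on its orthogonal complement. The trace is then at most $k+\kappa|S|k^{1-2s}$. Taking $k=\lceil|S|^{1/(2s)}\rceil$ proves the first claim.

The $j$th largest $v_i$ is thus at most $Cj^{-1+1/(2s)}$, which is square summable because $s>1$. ■

**LEMMA 5.** *Under Assumptions A and C, every nonrandom continuous linear functional $\psi$ satisfies*

$$E\,\psi(\bar\eta-\eta)^2\le C\|\psi\|_*^2.$$

*Changing $Y_i$ by $t$ changes $\psi(\bar\eta)$ by at most $C|t|v_i^{1/2}\|\psi\|_*$.*

**Proof.** We perturb one observation at a time; see Lei, Bickel, and El Karoui (2018) for related arguments for M-estimators. For $w\in[1/\kappa,\kappa]^n$, let $A_w=I+\sum_jw_jk_j\otimes k_j$. Since $\langle u,A_wu\rangle\ge\|u\|_n^2/\kappa$, we have $\|A_w^{-1}\psi\|_n\le\kappa\|\psi\|_*$. Also, $\|\sum_jc_jk_j\|_*\le|c|$. The first-order condition for (6) is

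$$\bar\eta+\sum_j\{F(\bar\eta(X_j))-Y_j\}k_j=0.\tag{A.5}$$

Let $D_i$ be the change in $\bar\eta$ when $Y_i$ increases by $t$. The mean value theorem gives $A_wD_i=tk_i$ for some $w$. Hence $\|D_i\|_n\le\kappa|t|v_i^{1/2}$, which proves the second assertion.

Now let $\hat w_j=F'(\bar\eta(X_j))$. A second-order expansion gives

$$A_{\hat w}D_i=tk_i-\sum_jd_{ij}k_j,\qquad|d_{ij}|\le CD_i(X_j)^2\le Ct^2v_iv_j .$$

The element $g=A_{\hat w}^{-1}\psi$ does not depend on $i$ or $t$, and $\sum_jg(X_j)^2\le C\|\psi\|_*^2$. By Lemma 4,

$$|\psi(D_i)|\le|t|\,|g(X_i)|+Ct^2v_i\|\psi\|_* .$$

Take $t=\varepsilon_i'-\varepsilon_i$, where $\varepsilon_i'$ is an independent copy of $\varepsilon_i$. The Efron–Stein inequality states that $\operatorname{var}\psi(\bar\eta)\le\frac12\sum_iE\psi(D_i)^2$. By exchangeability, the right side is at most $\sum_iE[\psi(D_i)^2\mathbf 1\{|\varepsilon_i|\le|\varepsilon_i'|\}]$. On these events $|t|\le2|\varepsilon_i'|$, and $\varepsilon_i'$ is independent of $g$. Therefore

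$$\operatorname{var}\psi(\bar\eta)\le C\,E\sum_ig(X_i)^2+C\|\psi\|_*^2\sum_iv_i^2\le C\|\psi\|_*^2 .$$

For the bias, let $\mu=E\bar\eta$. This exists because $\bar\eta$ is a Lipschitz function of the errors with values in the span of the $k_j$. The variance bound with $\psi=k_j$ gives $EF(\bar\eta(X_j))=F(\mu(X_j))+d_j$ with $|d_j|\le Cv_j$. Taking expectations in (A.5) and applying the mean value theorem, we find

$$A_w(\mu-\eta)=-\eta-\sum_jd_jk_j$$

for some $w$. Since $\|\eta\|_*\le\|\eta\|_{\mathcal H}\le1$, Lemma 4 gives $\|\mu-\eta\|_n\le C$. Hence $|\psi(\mu-\eta)|\le C\|\psi\|_*$. ■
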